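\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{exmp}[theorem]{Example}

\title{Robust Patrol of Three Locations Can Have No Optimal Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A patroller travels among dispersed locations, detects attackers at a location-dependent rate while searching, and minimizes the largest expected time to detection. Mellor, Glazebrook, Lin and Shone introduced this problem and studied schedules that repeat a finite pattern. We ask whether such a cyclic schedule always attains the optimum. With two locations it does. With three locations it fails to do so on a nonempty open set of detection rates and travel times. We prove this by solving the problem, over all schedules, on an isosceles triangle with equal detection rates at the two base locations and sufficiently short travel times. As the base shrinks, the optimal patrol is first a sweep cycle, then a simple cycle, and then a cycle that shuttles along the base more and more often. Consecutive regimes are separated by windows in which no cyclic schedule is optimal. In a window, the optimum is attained by alternating ever longer runs of the two neighboring cycles, and the loss of the best pattern with at most $m$ visits is of order exactly $1/m$.
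\end{abstract}

\section{Introduction}

A guard who is responsible for several separated sites is usually given a route and told to repeat it. Such routes are easy to describe and to evaluate, so it is natural to look for the best one. Doing so presupposes that a best one exists.

For some objectives it does. \citet{chev} shows that a shortest tour minimizes the longest time for which a site is unattended, and \citet{afs} study a weighted version that is also solved by repeating a finite walk. \citet{kk} give approximation algorithms for that objective and for one based on squared absences. \citet{wang} show that periodic strategies come arbitrarily close to the optimal weighted latency for a team of robots. In the game-theoretic models of \citet{amp} and \citet{lin13,lin14}, attacks have limited durations, and the patroller generally randomizes over routes.

\citet{mgls} introduce a model in which an attack lasts until it is found, the patroller decides how long each search lasts, and the attacker selects the location with the largest expected time to detection. They solve the case of zero travel times. For positive travel times they restrict attention to cyclic schedules and optimize within two families, simple cycles and sweep cycles. Their examples show that other patterns can beat both, and they leave the general problem open.

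In this paper we ask whether the optimum in that model is attained by any cyclic schedule. Our contributions are as follows.
\begin{enumerate}
\item With two locations, a simple cycle is always optimal among all schedules. The short proof also establishes Conjecture 4.3 of \citet{mgls}.
\item We determine the optimal patrol on an isosceles triangle with equal detection rates at the base locations, for all sufficiently short travel times. Outside certain windows for the length of the base, it is a \emph{$k$-shuttle}, which makes $k$ visits to the base between visits to the apex. The cases $k=1$ and $k=2$ are the sweep cycle and the simple cycle.
\item Between the regimes $k$ and $k+1$ lies a window of positive width in which no cyclic schedule is optimal. We find its asymptotic position and width, give an optimal schedule, and show that the best pattern with at most $m$ visits loses $\Theta(1/m)$. Nonexistence occurs even with three identical detection rates, and it survives all sufficiently small changes to the rates and travel times.
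\end{enumerate}

The reason for the windows is that one shuttle protects the apex more cheaply and the other protects the base more cheaply. The patroller therefore wants to use both, but pays a fixed price for each changeover. Time sharing of this kind is familiar in constrained Markov decision processes \citep{as} and in games with several mean payoffs \citep{cdhr}. The work here lies in showing that no other pattern, however long, can do as well.

As travel times vanish, our problem leads to a one-dimensional energy of the type used for triblock copolymers by \citet{rw}. \citet{xd} compare candidate patterns for that energy, including patterns of shuttle type. We need a global lower bound instead, and prove one by cutting a path into cells, an idea that \citet{mul} uses in a two-phase problem. The windows are invisible in this limit and come from the next order.

Section~\ref{s:model} describes the model and Section~\ref{s:two} treats two locations. Section~\ref{s:shuttle} shows that shuttles are the only best cyclic replies to certain attack distributions. Section~\ref{s:opt} proves the main theorem, Section~\ref{s:num} illustrates it, and Section~\ref{s:con} concludes.

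\section{A Patrol Model}\label{s:model}

There are $n$ locations. Location $i$ has detection rate $\lambda_i>0$, and the journey from $i$ to $j\ne i$ takes time $d_{ij}>0$. A \emph{schedule} is an infinite sequence of visits, each with a nonnegative search time, in which consecutive locations differ. Let $h_i(t)$ be $1$ if location $i$ is being searched at time $t$, and $0$ otherwise. An attacker who arrives at $i$ at time $s$ stays hidden for an expected time $\Gamma_i(s)$, whose long-run average is $v_i$:
\[
\Gamma_i(s)=\int_s^\infty e^{-\lambda_i\int_s^t h_i}\,dt,
\qquad
v_i=\limsup_{T\to\infty}\frac1T\int_0^T\Gamma_i(s)\,ds .
\]
The \emph{value} $V$ is the infimum of $\max_i v_i$ over all schedules, and a schedule that attains it is \emph{optimal}.

A schedule is \emph{cyclic} if it repeats a finite pattern. We only consider patterns that search every location for a positive time, and we identify cyclic schedules that differ by a time shift. Write $V_m$ for the infimum of $\max_i v_i$ over patterns with at most $m$ visits.

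For a cyclic schedule, extended periodically to negative times, put $a_i(t)=\int_{-\infty}^t e^{-\lambda_i\int_s^t h_i}\,ds$. This is the unique periodic solution of
\begin{equation}\label{e:a}
a_i'=1-\lambda_i h_i a_i .
\end{equation}
It satisfies $a_i\ge1/\lambda_i$, and by Fubini's theorem its mean over a period is $v_i$.

\begin{lem}\label{l:basic}
\begin{enumerate}
\item[(a)] $V$ is the infimum of $\max_i v_i$ over cyclic schedules.
\item[(b)] Any convex combination of the vectors $v$ of two cyclic schedules is attained by alternating ever longer runs of their patterns. It is approximated within $O(1/m)$ by a pattern with at most $m$ visits.
\item[(c)] There is a probability vector $p$ with $p\cdot v\ge V$ for every cyclic schedule.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take a schedule with all $v_i$ finite, so that each $\Gamma_i(0)$ is finite. Let $\tilde a_i$ solve \eqref{e:a} with $\tilde a_i(0)=0$. Then $\int_0^T\tilde a_i\le\int_0^T\Gamma_i$, so $\sum_i\tilde a_i(T)$ is bounded along some sequence $T\to\infty$. At such a time $T$, finish any journey in progress, search each location for one time unit, return to the start, and repeat. This adds a bounded time, during which $\tilde a_i$ stays bounded. Over the first period, the periodic solution is $\tilde a_i(t)+a_i(0)e^{-\lambda_i\int_0^t h_i}$, with $a_i(0)$ bounded. The second term has integral at most $a_i(0)(\Gamma_i(0)+O(1))$. The new schedule therefore has expected detection times at most $v_i+o(1)$.

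(b) In any concatenation of the two patterns, survival probabilities decay at a uniform exponential rate. Hence $\Gamma_i(s)$ differs from its value under the current pattern by an amount exponentially small in the time until the next changeover. Each changeover thus alters $\int\Gamma_i$ by $O(1)$. For the first claim, let the $j$th pair of runs have lengths of order $j$, in the required proportion up to rounding. For the second, repeat a single pair of runs with lengths of order $m$.

(c) By (b), the closure of the set of vectors $v$ of cyclic schedules is convex. Separate it from the open convex set $\{v: v_i<V\text{ for all }i\}$.
\end{proof}

\section{The Case of Two Locations}\label{s:two}

We first bound the detection time at one location.

\begin{lem}\label{l:one}
Suppose a pattern of length $T$ visits a location $N$ times and searches it for a total time $X$. If $\lambda$ is its detection rate and $Y=T-X$, then its expected detection time $v$ satisfies
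\[
Tv\ \ge\ \frac{T+Y}{\lambda}+\frac{Y^2}{2N\tanh(\lambda X/2N)},
\]
with equality when the visits are equally long and equally spaced.
\end{lem}

\begin{proof}
Let $x_j$ be the length of the $j$th visit, and let $A_j$ and $B_j=A_je^{-\lambda x_j}$ be the values of $a-1/\lambda$ at its start and end. Between visits $a$ grows at unit rate, so $\sum_j(A_j-B_j)=Y$. Integrating over the visits and the gaps gives
\[
Tv=\frac{T+Y}{\lambda}+\frac12\sum_j(A_j^2-B_j^2).
\]
Since $A_j-B_j=(A_j+B_j)\tanh(\lambda x_j/2)$, the Cauchy--Schwarz inequality bounds the last sum below by $Y^2/\sum_j\tanh(\lambda x_j/2)$. Concavity of $\tanh$ completes the bound. Both inequalities are equalities in the regular case.
\end{proof}

Suppose a pattern goes around one Hamiltonian cycle $N$ times. Averaging the search times at each location preserves $T$ and $X$ and produces equality everywhere, so it increases no $v_i$. This is Conjecture 4.3 of \citet{mgls}.

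\begin{theorem}\label{t:two}
If $n=2$, then a simple cycle, which visits each location once per period, is optimal among all schedules.
\end{theorem}

\begin{proof}
Every pattern alternates between the two locations. By averaging and Lemma~\ref{l:basic}(a), $V$ is the infimum over simple cycles. The infimum is attained, because the formula in Lemma~\ref{l:one} shows that $\max(v_1,v_2)\to\infty$ when either search time tends to $0$ or to $\infty$.
\end{proof}

\section{A Shuttle Cycle}\label{s:shuttle}

Consider an isosceles triangle with apex $1$ and base locations $2$ and $3$, where $\lambda_2=\lambda_3$. Choose the unit of time so that $\sum_i1/\lambda_i=1$. Travel times are symmetric, and
\begin{equation}\label{e:iso}
\Big(\frac1{\lambda_1},\frac1{\lambda_2},\frac1{\lambda_3}\Big)=r^0:=\Big(q,\frac{1-q}2,\frac{1-q}2\Big),
\qquad d_{12}=d_{13}=\varepsilon,\qquad d_{23}=\theta\varepsilon,
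\end{equation}
with $0<q<1$ and $0<\theta\le2$. The case $\theta=2$ is a line.

An \emph{excursion} is the sequence of visits between two successive visits to location $1$. In a \emph{$k$-shuttle}, every excursion has $k$ visits and starts at the base location opposite to the one where the previous excursion ended. Its pattern has one excursion if $k$ is even and two if $k$ is odd. Up to exchanging $2$ and $3$, the first four visiting orders are
\[
(1,2,1,3),\qquad(1,2,3),\qquad(1,2,3,2,1,3,2,3),\qquad(1,2,3,2,3).
\]

Put $\rho=q/(1-q)$, and let $\tau_k\in(0,1]$ solve $1-\tau=(k-1)\sqrt{\tau^2+2\rho\tau}$. Define
\begin{gather*}
y_k=\sqrt{\tau_k^2+2\rho\tau_k},\qquad
G_k=\big(\rho(1+\tau_k)^2+\tau_k^2\big)^{-1/2},\qquad
E_k=G_k^2\,(3-2q+3\tau_k^2),\\
D_k=2+(k-1)\theta,\qquad
K_k(\theta)=\Big(\frac{3(1-q)D_k}{4G_k}\Big)^{2/3},\qquad
\theta_k=\frac{2(G_{k+1}-G_k)}{kG_k-(k-1)G_{k+1}} .
\end{gather*}
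The following facts are proved by calculus in the Appendix.

\begin{lem}\label{l:calc}
We have $2>\theta_1>\theta_2>\cdots\to0$, and $K_{k+1}(\theta)-K_k(\theta)$ has the sign of $\theta-\theta_k$. Moreover, $\tau_kG_k$ is strictly decreasing in $k$, and $E_k$ is strictly increasing in $k$.
\end{lem}

For the rest of this section, fix $q$ and $\theta$. Let $K=\min_kK_k(\theta)$, and let $\mathcal K$ be the set of minimizers. Then $\mathcal K=\{k,k+1\}$ if $\theta=\theta_k$, and $\mathcal K$ is a singleton if $\theta$ is none of the $\theta_k$.

\subsection{An Exact Identity}

Here we allow arbitrary rates and travel times, written as $d_{ij}=\mu^3\ell_{ij}$ with $\mu>0$. In \eqref{e:iso} we take $\mu=\varepsilon^{1/3}$. Given a positive probability vector $r$ and a cyclic schedule, define the \emph{state} $u$ by
\[
a_i(\mu t)=\frac{e^{-\mu\lambda_iu_i(t)}}{\lambda_ir_i}.
\]
From now on, time is measured in units of $\mu$ unless stated otherwise. A journey then lasts $\mu^2\ell_{ij}$, and \eqref{e:a} becomes
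\begin{equation}\label{e:u}
u_i'=h_i-r_ie^{\mu\lambda_iu_i}.
\end{equation}
Since $a_i\ge1/\lambda_i$, we have $|u_i'|\le1$. The \emph{cost} $C$ of a time interval is $\int Q_\mu(u)\,dt$ plus the sum of $\ell_{ij}$ over the journeys that start in it, where
\[
Q_\mu(u)=\frac2{\mu^2}\sum_ir_i\big(\cosh(\mu\lambda_iu_i)-1\big)\ \ge\ Q_0(u):=\sum_ir_i\lambda_i^2u_i^2 .
\]
The next identity refines the logarithmic argument in Theorem 3.2 of \citet{mgls}.

\begin{lem}\label{l:id}
If a pattern has length $T$ and cost $C$, then $\sum_i\lambda_ir_i^2v_i=1+\mu^2C/T$.
\end{lem}

\begin{proof}
The left side is the mean of $\sum_ir_ie^{-\mu\lambda_iu_i}$. By \eqref{e:u} and periodicity, the mean of $\sum_ir_ie^{\mu\lambda_iu_i}$ is the fraction of time spent searching, which is $1-\mu^2\sum\ell_{ij}/T$. Add these two equations.
\end{proof}

Minimizing the mean cost $C/T$ therefore gives a best reply to an attacker who picks location $i$ with probability proportional to $\lambda_ir_i^2$. Write $\omega=(\lambda,\ell,r)$ for the parameters, and $\omega_0$ for those given by \eqref{e:iso} and $r=r^0$.

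\subsection{The Limit of Short Travel Times}

Equation \eqref{e:u} and the cost extend smoothly to $\mu=0$, where journeys take no time but still cost $\ell_{ij}$. We call a solution at $(\omega,\mu)=(\omega_0,0)$ a \emph{limit path}. Use the coordinates
\[
\sigma=u_1+u_2+u_3,\qquad \zeta=u_1/q-\sigma,\qquad \eta=u_2-u_3 .
\]
On a limit path, $Q_0=\sigma^2+\rho\zeta^2+(1+\rho)\eta^2$ and $\sigma$ is constant. The velocity $(\zeta',\eta')$ equals $(1/\rho,0)$, $(-1,1)$ and $(-1,-1)$ at locations $1$, $2$ and $3$.

Take an excursion with $k$ visits and length $2s$. Along it, $\zeta$ falls from $s+b$ to $-(s-b)$ for some real $b$, and $\eta$ moves from $\eta_0$ to $\eta_1$. Its \emph{block} consists of the excursion and its $k+1$ journeys, preceded by a stay at location $1$ of length $\rho(s+b)$ and followed by one of length $\rho(s-b)$. A block thus begins and ends at $\zeta=0$. A stay may have negative length, in which case we integrate backwards. A search of location $1$ between two excursions is the signed sum of the two adjacent stays, so length and cost are additive over blocks.

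The \emph{data} of a block are $\sigma$, $\eta_0$, the length of the first stay, and the $k$ search times. Two blocks are \emph{$\delta$-close} if they have the same visiting order and their data differ by less than $\delta$.

A block is \emph{ideal} if $k\in\mathcal K$, $\sigma=b=0$, $s=G_k\sqrt K$, and $\eta$ crosses zero during every visit of the excursion, with $|\eta_0|=|\eta_1|=\tau_ks$ and $|\eta|=y_ks$ at the $k-1$ turning points. There are two ideal blocks for each $k\in\mathcal K$, and they are mirror images of each other.

\begin{lem}\label{l:block}
For a block with length $T$ and cost $C$, put $R=C-KT$.
\begin{enumerate}
\item[(a)] $R\ge0$, with equality exactly for the ideal blocks.
\item[(b)] At an ideal block, the Hessian of $R$ with respect to the data is positive definite.
\item[(c)] For each $\delta>0$ there is $c>0$ such that $R\ge c(1+T)$ for every block that is not $\delta$-close to an ideal block.
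\end{enumerate}
\end{lem}

\begin{proof}
Put $e=(|\eta_0|+|\eta_1|)/2$ and $\gamma=(|\eta_0|-|\eta_1|)/2$, so that $|\gamma|\le s$. Let $Z$ be the integral of $\eta^2$ over the excursion. Direct integration gives $T=2(1+\rho)s$ and
\begin{equation}\label{e:R}
\begin{gathered}
R=\sigma^2T+(1+\rho)F-KT+D_k,\\
F=\tfrac23\rho s^3+\rho A+Z,\qquad A=2s(b^2+e^2+\gamma^2)+4be\gamma .
\end{gathered}
\end{equation}

(a) If $s=0$, then $R=D_k$. For $s>0$ we claim that
\begin{equation}\label{e:F}
F\ge\frac{2s^3}{3G_k^2}.
\end{equation}
By homogeneity, take $s=1$. Since $|\gamma|\le1$,
\[
A=2(b+e\gamma)^2+2e^2+2\gamma^2(1-e^2)\ \ge\ 2\min(e,1)^2 .
\]
If $k=1$, then $\eta$ is monotone, so $e\ge1$ and $Z\ge2/3$. This gives \eqref{e:F}, because $G_1^{-2}=4\rho+1$. Equality holds exactly when $\eta_0=-\eta_1$ and $b=0$.

Now let $k\ge2$ and write $y=y_k$, which is less than $1$. For a level $\xi>0$, every component of $\{t:|\eta(t)|>\xi\}$ contains a turning point or an end of the excursion. Hence, for almost every $\xi$, the number of times at which $|\eta|=\xi$ is at most
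\begin{equation}\label{e:count}
2(k-1)+\mathbf 1\{|\eta_0|>\xi\}+\mathbf 1\{|\eta_1|>\xi\}.
\end{equation}
The function $\phi(x)=\int_0^{\min(x,y)}(y^2-\xi^2)\,d\xi$ is concave. Since $|\eta'|=1$,
\[
Z-2y^2=\int(\eta^2-y^2)\,dt\ \ge\ -\tfrac43(k-1)y^3-\phi(|\eta_0|)-\phi(|\eta_1|)\ \ge\ -\tfrac43(k-1)y^3-2\phi(e).
\]
With $\tau=\min(e,y)$, it follows that
\[
F\ \ge\ \tfrac23\rho+2y^2-\tfrac43(k-1)y^3+2\big(\rho\tau^2+\tfrac13\tau^3-y^2\tau\big).
\]
The last bracket is minimized over $\tau\ge0$ only at $\tau_k<y$. Substituting $(k-1)y=1-\tau_k$ and $y^2=\tau_k^2+2\rho\tau_k$ yields \eqref{e:F}. Equality requires $|\eta_0|=|\eta_1|=\tau_k$, $b=0$ and $|\eta|\le y$, with the count \eqref{e:count} attained for almost every $\xi<y$. These conditions describe the shape of an ideal block.

Combining \eqref{e:R} with \eqref{e:F} and minimizing over $s$, which selects $s=G_k\sqrt K$, gives
\[
R\ \ge\ \sigma^2T+D_k\big(1-(K/K_k)^{3/2}\big)\ \ge\ 0,
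\]
together with the stated cases of equality.

(b) Near an ideal block, let $Y_1,\dots,Y_{k-1}$ be the values of $|\eta|$ at the turning points. Then $(\sigma,b,\gamma,e,Y_1,\dots,Y_{k-1})$ is an invertible linear function of the data, $s=e+\sum_jY_j$, and
\[
F=\Big[2\rho s(b^2+\gamma^2)+4\rho eb\gamma+2e\gamma^2\Big]+\Big[\tfrac23\rho s^3+2\rho se^2+\tfrac23e^3+\tfrac23\sum_jY_j^3\Big].
\]
The first bracket is a positive definite form in $(b,\gamma)$, since $0<e\le s$. The second is $s^3$ times a function of the ratios $e/s$ and $Y_j/s$. On the simplex of ratios, that function has a positive definite Hessian at its minimum, where it equals $2/(3G_k^2)$. Finally, $s^3/(3G_k^2)-Ks$ has a nondegenerate minimum in $s$, and $\sigma^2T$ has one in $\sigma$.

(c) Since $G_k^{-2}\ge\rho$, equations \eqref{e:R} and \eqref{e:F} give $R\ge1+T$ for all large $s$. Among blocks with $s$ bounded and $R\le1$, the number $k$ is bounded, and $s$ is bounded away from zero because $D_k\ge2$. The nonnegative terms $\sigma^2T$, $Z$ and $A$ are bounded, which bounds $\sigma$, $\eta$ and $b$ in turn. These blocks form a compact set, and (c) follows from (a).
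\end{proof}

By Lemma~\ref{l:calc}, different ideal blocks have different initial values $\eta_0=\pm\tau_kG_k\sqrt K$. An ideal block ends with $\eta_1=\eta_0$ if $k$ is even and with $\eta_1=-\eta_0$ if $k$ is odd. Exactly one ideal block can therefore follow it, namely itself or its mirror image. In this way the ideal blocks form closed \emph{ideal orbits}, two for each even $k\in\mathcal K$ and one for each odd $k\in\mathcal K$. Each has the visiting order of a $k$-shuttle.

\subsection{Optimizing against a Fixed Attack Distribution}

We now show that the conclusion of Lemma~\ref{l:block} holds exactly for small positive travel times, uniformly in the length of the pattern.

\begin{proposition}\label{p:rigid}
On a neighborhood of $(\omega_0,0)$, each ideal orbit $J$ gives rise to a smooth function $\kappa_J(\omega,\mu)$ with $\kappa_J(\omega_0,0)=K$. For $\mu>0$, it is the mean cost of a shuttle $S_J(\omega,\mu)$ with the visiting order of $J$ and smoothly varying search times. Let $\kappa=\min_J\kappa_J$ and $R=C-\kappa T$. At each point of the neighborhood with $\mu>0$:
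\begin{enumerate}
\item[(a)] Every pattern has $R\ge0$. Equality holds exactly when its schedule is some $S_J$ with $\kappa_J=\kappa$.
\item[(b)] If $R\to0$ along a sequence of patterns, then a subsequence of their vectors $v$ converges to the vector of some $S_J$.
\end{enumerate}
\end{proposition}

\begin{proof}
We shrink the neighborhood as needed, and $o(1)$ refers to $(\omega,\mu)\to(\omega_0,0)$. On any fixed bounded set of states, $\zeta'=1/\rho+o(1)$ during a search of location $1$.

\medskip\noindent\emph{Step 1: the shuttles.}
Fix $J$ and a first block of $J$. A \emph{lap} is a solution of \eqref{e:u} close to one period of $J$ that starts and ends at location $1$ with $\zeta=0$. It is determined by the vector $x$ consisting of the initial $\sigma$ and $\eta$ and all search times except the last. Let $C$ and $T$ be its cost and length. Let $P$ be its change in $\eta$ and $\mu M$ its change in $\sigma$. Summing \eqref{e:u} gives
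\[
M=-\int\sum_ir_i\,\frac{e^{\mu\lambda_iu_i}-1}{\mu}\,dt-\mu\sum\ell_{ij}.
\]
Thus $C,T,P,M$ are smooth in $(x,\omega,\mu)$, including at $\mu=0$. Consider the equations
\begin{equation}\label{e:kkt}
\nabla_x(C-\kappa_JT+\alpha P+\beta M)=0,\qquad P=M=0,\qquad C=\kappa_JT
\end{equation}
in the unknowns $(x,\alpha,\beta,\kappa_J)$. At $(\omega_0,0)$ they are solved by the ideal orbit, with $\alpha=\beta=0$ and $\kappa_J=K$.

At this solution the Hessian of $C-KT$ is positive definite by Lemma~\ref{l:block}(b). The gradients of $P$ and $M$ are independent, since $P$ varies with the search times at the base while $M=-\sigma T$ has its gradient in the $\sigma$ direction. The last equation has derivative $-T$ in $\kappa_J$ and zero derivative in the other unknowns. The Jacobian is therefore invertible, and the implicit function theorem gives a locally unique smooth solution $(x_J,\alpha,\beta,\kappa_J)$. Its lap is closed, and for $\mu>0$ it defines $S_J$. For some $c_1>0$ and all $x$ in a fixed ball around the ideal lap, the Hessian remains positive definite and
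\begin{equation}\label{e:lap}
C-\kappa_JT+\alpha P+\beta M\ \ge\ c_1|x-x_J|^2 .
\end{equation}

We also need $\beta=O(\mu)$. At $\mu=0$, solve \eqref{e:kkt} in the same way with $M$ and $\beta$ omitted. The solution locally minimizes $C/T$ among closed laps. When $\mu=0$, a small translate of a closed lap is again a closed lap, after moving its starting point. Minimality under translations gives $\int u_i\,dt=0$ for every $i$, and hence $M=0$. By uniqueness $\beta(\omega,0)=0$, as required.

\medskip\noindent\emph{Step 2: good blocks and gaps.}
Fix a small $\delta>0$. In a cyclic schedule, consider an interval that starts during a search of location $1$ with $\zeta=0$, contains one excursion, and ends at the first zero of $\zeta$ in the next search of location $1$. Call it a \emph{good block} if it is $\delta$-close to an ideal block. Good blocks do not overlap. A \emph{run} is a maximal string of adjacent good blocks, and a \emph{gap} is the interval between two successive runs. Since the ideal blocks have distinct values of $\eta_0$, we can choose $\delta$ so that each run follows a single ideal orbit and its laps satisfy \eqref{e:lap}.

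We claim that every gap has $R\ge c_2$, for a constant $c_2>0$. Call a block of a limit path \emph{near} if it is $\delta/2$-close to an ideal block.

First consider a limit path of length $T$ with no three consecutive near blocks. Before the first and after the last time at which $Q_0\le K+1$, the path contributes at least its length to $C-KT$. The remaining part, if any, starts and ends in a bounded set. At each end, add a journey from or to location $1$ if necessary, and a signed stay to reach $\zeta=0$. This changes length and cost by bounded amounts and produces a string of blocks, of which only the first and last can be new. Near blocks have bounded length, so Lemma~\ref{l:block}(a) and (c) give
\[
C-KT\ge c_3T-c_4
\]
with constants $c_3,c_4>0$. Choose $L$ with $c_3L-c_4\ge2$.

Next, take any sequence of intervals of schedules with $(\omega,\mu)\to(\omega_0,0)$, lengths at most $2L$, and $R\le1$. The number of journeys and $\int Q_0$ are bounded. If the intervals have length at least $L$, then $|u_i'|\le1$ shows that their states are bounded. If they are gaps, then their states are bounded because they start at the end of a good block. In either case, along a subsequence the visiting order is constant and the initial states and search times converge. We obtain a limit path with $C-KT\le\liminf R$.

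Apply this to intervals with length in $[L,2L]$ that contain no good block. The limit path cannot have three consecutive near blocks. Otherwise $\zeta$ would cross zero transversally, inside a search, at both ends of the middle one, which would then be a limit of good blocks. So the limit path has $C-KT\ge2$, a contradiction. Hence, in a small enough neighborhood, every such interval has $R\ge1$. By subdivision, so does every gap of length at least $L$.

Now apply it to gaps shorter than $L$. Such a gap contains an excursion, because $\zeta$ increases strictly at location $1$ and vanishes at both ends. The limit path is thus a nonempty string of blocks. If all were near, the first would be a limit of good blocks lying inside the gaps. So one is not near, and Lemma~\ref{l:block} bounds $C-KT$ below by a positive constant. This proves the claim.

A pattern with no good block also has $R\ge c_2$, after reducing $c_2$. Indeed, repeating it many times shows that $R\ge T/(2L)$, while always $R\ge\min\ell_{ij}-\kappa T$.

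\medskip\noindent\emph{Step 3: finite runs.}
A finite run consists of laps $x^1,\dots,x^N$ and at most two leftover blocks. By Lemma~\ref{l:block}(a) and continuity, each leftover block has $R\ge-o(1)$. Put $H=\sum_l|x^l-x_J|^2$. Summing \eqref{e:lap} and using $\kappa\le\kappa_J$, we find that the laps contribute at least
\begin{equation}\label{e:run}
c_1H-\alpha\,\Delta\eta-(\beta/\mu)\,\Delta\sigma ,
\end{equation}
where $\Delta\eta$ and $\Delta\sigma$ are the total changes over the laps. Here $\alpha\,\Delta\eta=o(1)$, and $\beta/\mu$ is bounded.

Let $N_0=\lceil\mu^{-1/2}\rceil$. Each lap changes $\sigma$ by $O(\mu)$, so $\Delta\sigma=O(\mu^{1/2})$ if $N\le N_0$. If $N>N_0$, then $|x^l-x_J|\le\sqrt{H/N_0}$ for one of the first $N_0$ laps and for one of the last $N_0$. In both cases
\[
|\Delta\sigma|\le2\sqrt{H/N_0}+O(\mu^{1/2}).
\]
Minimizing \eqref{e:run} over $H\ge0$ shows that every finite run has $R\ge-o(1)$, uniformly in its length.

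\medskip\noindent\emph{Step 4: conclusion.}
A pattern with gaps has equally many runs and gaps, so Steps 2 and 3 give $R\ge c_2/2$. A pattern with $R<c_2/2$ is therefore a closed string of laps of one orbit $J$. For such a pattern $\Delta\eta=\Delta\sigma=0$, and \eqref{e:lap} gives
\[
R\ \ge\ c_1\sum_l|x^l-x_J|^2+(\kappa_J-\kappa)T .
\]
This proves (a). If $R\to0$, pass to a subsequence with $J$ fixed. All laps then converge uniformly to $x_J$, so the means of the $a_i$ converge, which proves (b).
\end{proof}

\section{The Optimal Patrol}\label{s:opt}

It remains to find the attacker's best distribution. Fix a base value $\theta^*$ of $\theta$, with its associated $K$ and $\mathcal K$, and apply Proposition~\ref{p:rigid} to the problems \eqref{e:iso} with
\[
r=\Big(z,\frac{1-z}2,\frac{1-z}2\Big),\qquad (z,\theta)\text{ near }(q,\theta^*).
\]
Mirror orbits then have equal mean costs, so we write $\kappa_k(z,\theta,\mu)$ and $S_k(z)$ for $k\in\mathcal K$.

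\begin{lem}\label{l:der}
At $(z,\theta,\mu)=(q,\theta^*,0)$,
\[
\partial_z\kappa_k=\frac{K\,\big(E_k-4(1-q)\big)}{3(1-q)^2},\qquad
\partial_\theta\kappa_k=\frac{2K(k-1)}{3D_k}.
\]
\end{lem}

\begin{proof}
Keep the excursions of the ideal orbit, with $s=G_k\sqrt K$, and search location $1$ for time $2sz/(1-z)$ between them. At $\mu=0$ this gives a closed path with $\sigma=0$, with $u_1$ ranging over $[-zs,zs]$, and with $\eta$ unchanged on the excursions. Let $ws^2$ be the mean of $\eta^2$ over an excursion. The mean cost of the path is
\[
f(z,\theta)=s^2\Big[\Big(\frac z{q^2}+\frac{1-z}{(1-q)^2}\Big)\frac{z^2}3+\frac{(1-z)\big(z\tau_k^2+(1-z)w\big)}{(1-q)^2}\Big]+\frac{(1-z)D_k}{2s}.
\]
By \eqref{e:lap} with $\beta=0$, we have $f\ge\kappa_k(\cdot,\cdot,0)$, with equality at $(q,\theta^*)$. The gradients therefore agree there. At that point the bracket is $\rho/3+\rho\tau_k^2+w=1/(3G_k^2)$, and the last term is $2K/3$. After eliminating $w$, the derivative of the bracket is
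\[
\frac{3-2q+3\tau_k^2}{3(1-q)^2}-\frac{2}{3G_k^2(1-q)} .
\]
Both formulas follow.
\end{proof}

\begin{theorem}\label{t:main}
Fix $q\in(0,1)$ and a positive integer $\bar k$, and consider the patrol problem \eqref{e:iso}. For all sufficiently small $\varepsilon>0$ there are numbers
\[
2=\theta_0^->\theta_1^+>\theta_1^->\theta_2^+>\theta_2^->\dots>\theta_{\bar k}^+>\theta_{\bar k}^->0
\]
such that the following statements hold for $k=1,\dots,\bar k$.
\begin{enumerate}
\item[(a)] If $\theta_k^+\le\theta\le\theta_{k-1}^-$, then a $k$-shuttle is optimal among all schedules. Up to exchanging locations $2$ and $3$, it is the only optimal cyclic schedule.
\item[(b)] If $\theta_k^-<\theta<\theta_k^+$, then no cyclic schedule is optimal. An optimal schedule alternates ever longer runs of a $k$-shuttle and a $(k+1)$-shuttle. For each such problem, $V_m-V=\Theta(1/m)$ as $m\to\infty$.
\item[(c)] Each problem in (b) has a neighborhood, in the space of all three detection rates and all six travel times, throughout which no cyclic schedule is optimal.
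\end{enumerate}
As $\varepsilon\to0$, we have $\theta_k^\pm\to\theta_k$ and
\begin{equation}\label{e:width}
\theta_k^+-\theta_k^-\ \sim\ \frac{q\,K_kD_kD_{k+1}\,(E_{k+1}-E_k)^2}{24(1-q)^3}\;\varepsilon^{2/3},
\end{equation}
where $K_k$, $D_k$ and $D_{k+1}$ are evaluated at $\theta_k$. For each fixed $\theta\in(0,2]$,
\[
V=1+\varepsilon^{2/3}\min_kK_k(\theta)+O(\varepsilon).
\]
\end{theorem}

\begin{proof}
Since $[\theta_{\bar k},2]$ is compact, it suffices to treat $\theta$ in a small neighborhood of each base value $\theta^*$. Put
\[
W(z)=\sum_i\lambda_ir_i^2=1+\frac{(z-q)^2}{q(1-q)},\qquad
p_i(z)=\frac{\lambda_ir_i^2}{W(z)},\qquad
U_k(z)=\frac{1+\mu^2\kappa_k}{W(z)} .
\]
By Lemma~\ref{l:id} and Proposition~\ref{p:rigid}, every cyclic schedule satisfies
\begin{equation}\label{e:dual}
\max_iv_i\ \ge\ p(z)\cdot v\ \ge\ \min_{k\in\mathcal K}U_k(z).
\end{equation}
Call $S_k(z)$ \emph{active} if $k$ attains this minimum. The second inequality is an equality exactly for the active shuttles and their mirror images.

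An active shuttle has $v_2=v_3$. To see this, reverse time and exchange locations $2$ and $3$. Reversal preserves $v$, because it interchanges $a_i$ and $\Gamma_i$. The resulting schedule therefore also attains equality. It has the same visiting order, so it is the same shuttle.

Let $v$ be the vector of $S_k(z)$. For $z'$ close to $z$, the state of this shuttle computed with $z'$ is a small translate of its state computed with $z$. So \eqref{e:lap} gives $p(z')\cdot v\ge U_k(z')$, with equality at $z'=z$. Hence
\begin{equation}\label{e:env}
U_k'(z)=p_1'(z)\Big(v_1-\frac{v_2+v_3}2\Big),\qquad\text{where }p_1'(z)>0 .
\end{equation}
For small $\mu$, the function $U_k$ is strictly concave near $q$. Its maximizer $z_k$ is smooth in $(\theta,\mu)$ and satisfies
\begin{equation}\label{e:zk}
z_k=q+\tfrac12q(1-q)\,\mu^2\,\partial_z\kappa_k(q,\theta,0)+O(\mu^3).
\end{equation}
If $S_k(z_k)$ is active, then $v_1=v_2=v_3$, so it is optimal by \eqref{e:dual} and Lemma~\ref{l:basic}(a). Any other optimal cyclic schedule must then also be an active shuttle, or its mirror image, with equal coordinates.

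\medskip\noindent\emph{Part (a).}
If $\mathcal K=\{k\}$, then $S_k(z_k)$ is active and we are done. Suppose that $\theta^*=\theta_k$, and put $g=\kappa_{k+1}-\kappa_k$. At the base point $g=0$, and Lemmas~\ref{l:calc} and~\ref{l:der} give
\[
\partial_zg=\frac{K(E_{k+1}-E_k)}{3(1-q)^2}>0,\qquad
\partial_\theta g=\frac{4K}{3D_kD_{k+1}}>0 .
\]
By \eqref{e:zk}, $z_k<z_{k+1}$. For small $\mu$, both $g(z_k,\theta,\mu)$ and $g(z_{k+1},\theta,\mu)$ increase strictly in $\theta$ near $\theta_k$. Let $\theta_k^+$ and $\theta_k^-$ be their respective zeros. Both tend to $\theta_k$, and
\[
\theta_k^+-\theta_k^-\sim(z_{k+1}-z_k)\frac{\partial_zg}{\partial_\theta g}\sim\frac{q(1-q)(\partial_zg)^2}{2\,\partial_\theta g}\,\mu^2,
\]
which is \eqref{e:width}. If $\theta\ge\theta_k^+$, then $S_k(z_k)$ is active. If $\theta\le\theta_k^-$, then $S_{k+1}(z_{k+1})$ is active. In each case the other shuttle, at the same $z$, has unequal coordinates by \eqref{e:env}. This proves (a).

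\medskip\noindent\emph{Part (b).}
If $\theta_k^-<\theta<\theta_k^+$, then $g$ vanishes at some $\hat z\in(z_k,z_{k+1})$. Both shuttles are active at $\hat z$, with a common value $U=p(\hat z)\cdot v$. Since $U_k'(\hat z)<0<U_{k+1}'(\hat z)$, equation \eqref{e:env} gives
\[
v_1<U<v_2=v_3\ \text{ for }S_k(\hat z),\qquad v_1>U>v_2=v_3\ \text{ for }S_{k+1}(\hat z).
\]
A convex combination of these two vectors equals $(U,U,U)$. By Lemma~\ref{l:basic} and \eqref{e:dual}, $V=U$, alternating ever longer runs is optimal, and $V_m-V=O(1/m)$. An optimal cyclic schedule would attain equality in \eqref{e:dual}, so it would be one of these shuttles or a mirror image. Each of them has a coordinate larger than $V$, so none is optimal.

For the lower bound on $V_m$, suppose that $m(\max_iv_i-V)\to0$ along a sequence of patterns with at most $m$ visits. Such a pattern consists of at most $2m$ searches and journeys, and during each of them some $a_i$ grows at unit rate. If $T$ is its length in the original time unit, the Cauchy--Schwarz inequality gives $T\sum_iv_i\ge T^2/(4m)$. Hence $T=O(m)$, and $T\,(p(\hat z)\cdot v-V)\to0$. By Lemma~\ref{l:id}, this says that $R\to0$. Proposition~\ref{p:rigid}(b) then makes one of the shuttles optimal, a contradiction.

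In both (a) and (b), $V=\min_{k\in\mathcal K}U_k(z)$ for some $z=q+O(\mu^2)$. This gives the expansion of $V$.

\medskip\noindent\emph{Part (c).}
We first note that, for small $\varepsilon$, any probability vector $p$ with $p\cdot v\ge1$ for all cyclic schedules of \eqref{e:iso} is close to $r^0$. Indeed, let $p^*$ be a limit of such vectors as $\varepsilon\to0$, and let $r$ be any positive probability vector. By Lemma~\ref{l:one}, the simple cycle with search times $\mu r_i$, in the original unit, has $v_i\to r_i^0/r_i$. So $\sum_ip_i^*r_i^0/r_i\ge1$ for all $r$, with equality at $r=r^0$. The first-order condition gives $p^*=r^0$.

Now fix a problem in (b), and suppose it is a limit of problems, indexed by $j$, that have optimal cyclic schedules. Let $V^j$ be their values and $p^j$ the vectors from Lemma~\ref{l:basic}(c). We may assume $p^j\to p$. Lemma~\ref{l:id}, with $r_i$ proportional to $1/\lambda_i^j$, gives $V^j\ge\sum_i1/\lambda_i^j\to1$. The vector $v$ of a fixed pattern is continuous in the rates and travel times. It follows that $\limsup V^j\le V$, and that $p\cdot v\ge1$ for every cyclic schedule of the limit problem. So $p$ is close to $r^0$.

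Keep $\mu$ fixed and take $r_i^j$ proportional to $(p_i^j/\lambda_i^j)^{1/2}$. The parameters $\omega^j$ then converge to a point $\omega$ at which Proposition~\ref{p:rigid} applies. The optimal cyclic schedule of problem $j$ minimizes $p^j\cdot v$, so it equals $S_J(\omega^j,\mu)$, with $J$ fixed along a subsequence. In the limit, $S_J(\omega,\mu)$ has $\max_iv_i\le V$, contradicting (b).
\end{proof}

Theorems~\ref{t:two} and~\ref{t:main} show that three is the smallest number of locations for which a cyclic optimum can fail to exist. In a window, a patroller who can randomize in secret may instead toss one biased coin and follow one of the two shuttles forever. Doing so is strictly better than following any single pattern.

\section{Numerical Demonstration}\label{s:num}

\begin{exmp}\rm
Let the three detection rates be equal, so that $q=1/3$. Table~\ref{tab} evaluates the constants of Section~\ref{s:shuttle}. The sweep cycle gives way to the simple cycle near $\theta_1=2(\sqrt3-1)$. There $K_1=3^{1/3}$, $E_1=16/9$ and $E_2=8/3$, so by \eqref{e:width} the window between them has width asymptotic to $0.370\,\varepsilon^{2/3}$, to three decimal places.

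\begin{table}[h]
\centering
\begin{tabular}{clccc}
\hline
$k$ & Visiting order & $\tau_k$ & $G_k$ & $\theta_k$\\ \hline
1 & $1,2,1,3$ & 1.000 & 0.577 & 1.464\\
2 & $1,2,3$ & 0.333 & 1.000 & 0.510\\
3 & $1,2,3,2,1,3,2,3$ & 0.155 & 1.203 & 0.179\\
4 & $1,2,3,2,3$ & 0.086 & 1.295 & 0.077\\ \hline
\end{tabular}
\caption{The first four shuttles for equal detection rates.}\label{tab}
\end{table}

Scenarios (d), (a) and (h) of \citet{mgls} have the shapes $\theta=2$, $1$ and $0.1$. The best patterns that they found are the sweep cycle, the simple cycle and $1,2,3,2,3$, respectively. Theorem~\ref{t:main} shows that exactly these visiting orders are optimal among all schedules once the distances are scaled down sufficiently. It makes no claim at the distances used in those scenarios.
\end{exmp}

\section{Conclusions}\label{s:con}

Restricting the patroller to cyclic schedules never changes the value of the problem, but it can exclude every optimal schedule. This cannot happen with two locations, and it happens on an open set of problems with three. On isosceles triangles with equal base rates and short travel times, it happens at every change of regime, including the change from the sweep cycle to the simple cycle.

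Our proof uses compactness and gives no explicit bound on how short the travel times must be. It would be useful to know whether the windows persist when travel times are comparable to the mean search times $1/\lambda_i$. We have also not determined the optimal patrol on general triangles or on larger networks. There one may ask whether sharing time among finitely many cycles is always enough.

\begin{thebibliography}{99}
\bibitem[Alamdari et~al.(2014)]{afs} Alamdari, S., Fata, E., and Smith, S.~L. (2014). Persistent monitoring in discrete environments: Minimizing the maximum weighted latency between observations. \emph{International Journal of Robotics Research}, 33(1):138--154.
\bibitem[Alpern et~al.(2011)]{amp} Alpern, S., Morton, A., and Papadaki, K. (2011). Patrolling games. \emph{Operations Research}, 59(5):1246--1257.
\bibitem[Altman and Shwartz(1993)]{as} Altman, E. and Shwartz, A. (1993). Time-sharing policies for controlled Markov chains. \emph{Operations Research}, 41(6):1116--1124.
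\bibitem[Chatterjee et~al.(2010)]{cdhr} Chatterjee, K., Doyen, L., Henzinger, T.~A., and Raskin, J.-F. (2010). Generalized mean-payoff and energy games. In \emph{Proceedings of FSTTCS 2010}.
\bibitem[Chevaleyre(2004)]{chev} Chevaleyre, Y. (2004). Theoretical analysis of the multi-agent patrolling problem. In \emph{Proceedings of the International Conference on Intelligent Agent Technology}.
\bibitem[Kempe and Klein(2018)]{kk} Kempe, D. and Klein, M. (2018). A class of weighted TSPs with applications. arXiv:1808.00621.
\bibitem[Lin et~al.(2013)]{lin13} Lin, K.~Y., Atkinson, M.~P., Chung, T.~H., and Glazebrook, K.~D. (2013). A graph patrol problem with random attack times. \emph{Operations Research}, 61(3):694--710.
\bibitem[Lin et~al.(2014)]{lin14} Lin, K.~Y., Atkinson, M.~P., and Glazebrook, K.~D. (2014). Optimal patrol to uncover threats in time when detection is imperfect. \emph{Naval Research Logistics}, 61(8):557--576.
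\bibitem[Mellor et~al.(2026)]{mgls} Mellor, E., Glazebrook, K., Lin, K., and Shone, R. (2026). Robust patrol in a dispersed environment. arXiv:2608.10935.
\bibitem[M\"uller(1993)]{mul} M\"uller, S. (1993). Singular perturbations as a selection criterion for periodic minimizing sequences. \emph{Calculus of Variations and Partial Differential Equations}, 1:169--204.
\bibitem[Ren and Wei(2003)]{rw} Ren, X. and Wei, J. (2003). Triblock copolymer theory: Ordered ABC lamellar phase. \emph{Journal of Nonlinear Science}, 13:175--208.
\bibitem[Wang et~al.(2026)]{wang} Wang, W., Wang, Z., He, J., Guan, X., and Duan, X. (2026). Minimizing worst-case weighted latency for multi-robot persistent monitoring: Theory and RL-based solutions. arXiv:2605.09633.
\bibitem[Xu and Du(2021)]{xd} Xu, Z. and Du, Q. (2021). On the ternary Ohta--Kawasaki free energy and its one-dimensional global minimizers. arXiv:2111.09877.
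\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{l:calc}}

Treat $k=1+(1-\tau)/y$ as a real function of $\tau\in(0,1]$, where $y=\sqrt{\tau^2+2\rho\tau}$, and put $G=(\rho(1+\tau)^2+\tau^2)^{-1/2}$. Then
\[
\frac{dk}{d\tau}=-\frac{\rho(1+\tau)+\tau}{y^3},\qquad
\frac{dG}{d\tau}=-\big(\rho(1+\tau)+\tau\big)G^3,\qquad
\frac{dG}{dk}=(yG)^3 .
\]
In particular, $\tau_k$ is well defined and strictly decreasing. So is $\tau_kG_k=(\rho(1+1/\tau_k)^2+1)^{-1/2}$.

The quantity $(yG)^{-2}=1+\rho(\tau+1/\tau)/(\tau+2\rho)$ is strictly decreasing in $\tau$. Hence $G$ is strictly increasing and strictly concave in $k$, and it is bounded by $\rho^{-1/2}$. The numerator of $\theta_k$ therefore decreases strictly to zero. Its denominator equals $G_1>0$ at $k=1$ and has increments $k(2G_{k+1}-G_k-G_{k+2})>0$. Thus $\theta_k$ decreases strictly to zero. Also, $K_{k+1}-K_k$ has the sign of
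\[
D_{k+1}G_k-D_kG_{k+1}=(\theta-\theta_k)\big(kG_k-(k-1)G_{k+1}\big).
\]

From $\tau_1=1$ and $\tau_2=(1-q)/2$ we obtain
\[
\frac{G_2^2}{G_1^2}=\frac{4(1+3q)}{1+6q-3q^2}<4,\qquad
\frac{E_2}{E_1}=\frac{5+12q-9q^2}{2+12q-6q^2}>1 .
\]
The first inequality gives $\theta_1=2(G_2/G_1-1)<2$. Finally, the derivative of $G^2(3-2q+3\tau^2)$ with respect to $\tau$ has the sign of
\[
3\rho\tau(1+\tau)-(3-2q)\big(\rho(1+\tau)+\tau\big).
\]
This is negative whenever $3\tau\le3-2q$, and in particular for $\tau\le\tau_2$. Hence $E_1<E_2<E_3<\cdots$. \hfill$\Box$

\end{document}
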